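# Index Procedures for Bandits with Censored Geometric Lifetimes: The Gittins Procedure Can Lose Almost Everything, but Whittle's Formula Is Right up to a Constant

Claude

*Autonomous unpublished manuscript*

**Summary**

Eick (1985) conjectured that Gittins procedures are optimal for the $k$-armed bandit with censored geometric lifetimes and geometric discounting. They are not even approximately optimal. For every $\gamma<1/4$ and all large $k$, there are $k$ identically distributed arms and a discount factor for which every Gittins procedure earns at most the fraction $k^{-\gamma}$ of the value.

The reduction to one-armed problems nevertheless holds up to absolute constants. Suppose the arms are independent, have finite life expectancy, and start with empty information banks. Then the value lies between $1/16$ and $e/(e-1)$ times Whittle's product formula. A different index, computed from each arm's own history, earns at least $1/64$ of the value. These constants hold for all priors, all discount factors and any number of arms.

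## 1. Introduction and Summary

### 1.1. The Bandit with Censored Geometric Lifetimes

One patient arrives at each time $t=0,1,2,\dots$ and is given one of $k$ treatments, or arms. Given $\theta_i$, each living patient on arm $i$ survives each period independently with probability $\theta_i$. The life expectancy on that arm is $L_i=\theta_i/(1-\theta_i)$. The $\theta_i$ are independent, with known priors satisfying $m_i=E L_i<\infty$.

When a patient is assigned, all earlier survivals (successes) and deaths (failures) are known. The state of an arm consists of its number $s$ of successes, its number of failures, and its number $p$ of living patients. The living patients form the arm's *information bank*. Throughout, all banks are empty at time 0.

Fix $0<\alpha<1$ and let $A_t$ be the arm given to patient $t$. The worth of a strategy $\tau$ and the value of the bandit are

$$W(\tau)=(1-\alpha)E_\tau\sum_{t\ge0}\alpha^tL_{A_t},\qquad V=\sup_\tau W(\tau).$$

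The factor $1-\alpha$ makes these mean lifetimes per patient.

With immediate responses, Gittins and Jones (1974) showed that it is optimal to use an arm with the largest dynamic allocation index. Whittle (1980) expressed the value as an integral of a product of one-armed quantities. The present model is due to Eick (1985, 1988). The 1985 paper asserts Whittle's formula for empty banks, in its equation (3.2), and conjectures that the Gittins procedure is optimal in all states.

An arm with a nonempty bank changes state while other arms are used. It is therefore restless, and Eick's index is the one later proposed for restless bandits by Whittle (1988). That index need not be asymptotically optimal for general restless bandits (Weber and Weiss, 1990). Modified versions have constant-factor guarantees in some other models (Guha, Munagala, and Shi, 2010). Caro and Yoo (2010) study Whittle's index for independent delays that do not cross, and report nearly optimal numerical performance.

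For a finite horizon $T$ and fixed delays of order at most $T/\log T$, constant-factor strategies are given by Guha, Munagala, and Pál (2010) and Guha and Munagala (2013). Guha (2026) obtains a factor tending to 2 when the largest delay $d$ satisfies $d\log d=o(T)$. I know of no comparable guarantee for Eick's model. Here the delay is the response itself, and it may be far longer than the trial.

### 1.2. Summary of Results

Section 2 defines Gittins procedures and Whittle's formula $I$, and shows that $I$ need not equal $V$.

Section 3 contains the positive results. Theorem 3.1 says that $I/16\le V\le eI/(e-1)$. Theorem 3.2 gives an index procedure worth at least $V/64$. Both rest on Lemma 3.3, which uses the memoryless lifetimes to replace waiting by additional patients.

Two ideas in that section appear in Guha, Munagala, and Pál (2010) and Guha and Munagala (2013): ordering one-armed rules by their ratio of reward to work, and making extra plays early to simulate a slower rule. The new step is a compression that speeds up exponentially backward from a random deadline. It needs no bound on the delays.

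Section 4 contains the negative result. In Theorem 4.1, changing treatment at the first death earns almost the largest possible life expectancy. Every Gittins procedure earns only a constant multiple of what is earned by never learning at all.

## 2. One-armed Bandits and Whittle's Formula

### 2.1. Indices and an Upper Bound

A one-armed strategy $\sigma$, possibly randomized, decides at each time whether to treat the current patient on a given arm or to pass. Put

$$R(\sigma)=(1-\alpha)E\sum_t\alpha^tL\,1\{\text{treat at }t\},\qquad Q(\sigma)=(1-\alpha)E\sum_t\alpha^t1\{\text{treat at }t\}.$$

If passed patients receive a known arm with mean $\kappa$, then $\sigma$ is worth $\kappa+R-\kappa Q$. I call $R-\kappa Q$ the *surplus*. In any state, let $\Delta(\kappa)$ be the best surplus when the first action is to treat, minus the best surplus when it is to pass.

The function $\Delta$ is continuous, nonnegative at 0, and negative for large $\kappa$. So it has a zero.

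**Definition 2.1.** A *Gittins procedure* assigns to each arm, at each time, a zero of $\Delta$ for that arm's current state. It then uses an arm whose assigned zero is largest.

When the zero is unique it is Eick's dynamic allocation index. Nothing below requires uniqueness.

Let $\varphi_i(\kappa)$ be the best surplus of arm $i$ in its initial state. It is convex and decreases to 0. Let $q_i=-\varphi_i'$, using right derivatives, so that $0\le q_i\le1$. In the present normalization, Whittle's formula is

$$I=\int_0^\infty\Big[1-\prod_{i=1}^k\big(1-q_i(\kappa)\big)\Big]d\kappa .$$

The Lagrangian bound of Whittle (1988) is

$$B=\min_{\kappa\ge0}\Big\{\kappa+\sum_i\varphi_i(\kappa)\Big\}=\int_0^\infty\min\Big\{1,\sum_iq_i(\kappa)\Big\}d\kappa. \tag{2.1}$$

The second equality holds because $\sum_i q_i$ is nonincreasing.

**Lemma 2.2.** $V\le B$ and $(1-e^{-1})B\le I\le B$.

*Proof.* The attainable pairs $(R,Q)$ of an arm form a convex set containing the origin. Lagrangian duality therefore gives

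$$B=\sup\Big\{\sum_iR(\sigma_i):\sum_iQ(\sigma_i)\le1\Big\}. \tag{2.2}$$

A $k$-armed strategy induces a one-armed strategy on each arm, with the other arms serving as randomization. These strategies have $\sum_iQ=1$, so $V\le B$. The remaining inequalities follow from

$$1-e^{-\sum q_i}\le1-\prod(1-q_i)\le\min\Big\{1,\sum q_i\Big\}.\qquad\square$$

### 2.2. The Formula Is Not Exact

Whittle's argument for $V=I$ requires unused arms to stay in the same state. This fails after the first assignment, even if the banks start empty. The next example shows that the conclusion fails too.

**Example 2.3.** Fix $\alpha$, and let each $\theta_i$ be $1/2$ or $3/4$ with equal probabilities. Let $\Lambda$ be the smallest zero of $\varphi_i$. Then $2\le\Lambda<3$, and $I\to\Lambda$ as $k\to\infty$.

Adding the dynamic programming equations of the arms at $\kappa=\Lambda$ gives

$$W(\tau)=\Lambda-E\sum_{i,t}\alpha^td_{it}.$$

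Here $d_{it}=|\Delta(\Lambda)|$ if $\tau$ takes the inferior one-armed action for arm $i$ at time $t$, and $d_{it}=0$ otherwise. In every state, with expectations taken under the posterior,

$$(1-\alpha)(EL-\Lambda)\le\Delta(\Lambda)\le(1-\alpha)(EL-\Lambda)+E(L-\Lambda)^+.$$

The lower bound holds because an extra patient can be ignored.

For a pure strategy, consider the following course of events. Patient 0 keeps surviving. While only one arm has been used, every later patient dies at once. After a second arm is started, nobody dies.

If only one arm has been used before time $t$, its posterior odds on $3/4$ are $2(3/4)^t$. So there is a time $t_0$ at which using it again incurs a fixed positive loss. If a second arm is started by $t_0$, then at a fixed later time $t_1$ both arms have posterior mean above $(\Lambda+3)/2$. One of them is passed over, again at a fixed positive loss.

The times $t_0,t_1$ do not depend on $k$ or $\tau$, and this course of events has probability at least $4^{-t_1^2}$. Hence $V$ is bounded away from $\Lambda$, and $V<I$ for large $k$. □

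## 3. An Approximate Index Theorem

### 3.1. Screens and the Screening Index

**Theorem 3.1.** For all $k$, all $0<\alpha<1$, and all independent priors with finite life expectancy, the bandit with empty initial banks satisfies $B/16\le V\le B$. Consequently

$$\frac{I}{16}\le V\le\frac{e}{e-1}\,I.$$

Before proving this I describe an index procedure with a guarantee of the same kind. Let $D$ be the largest integer with $\alpha^D\ge1/2$.

A *screen* for an arm is a sequential test that proceeds in steps. In each step it either takes one new patient or waits. It then observes its living patients for one more period. It may wait at most $D$ times. It must eventually stop and either accept or reject the arm. If it takes $n$ patients, its gain and cost are

$$g=E[L\,1\{\text{accept}\}],\qquad c=P(\text{accept})+(1-\alpha)En .$$

Put $\psi_i(\kappa)=\sup(g-\kappa c)$, the supremum being over screens for arm $i$.

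For $\kappa>0$ the supremum is attained by following the dynamic programming equation. Indeed, the positive charge per patient forces that rule to stop, and its terminal payoff is dominated by the uniformly integrable martingale of posterior means. For $\kappa\ge m_i/(1-\alpha)$ it is optimal to reject at once, and I use that screen.

For each arm $i$ and integer $j$, let $S_{ij}$ be an optimal screen for $\kappa=2^j$. Run all these screens side by side, each with its own patients. A screen is *asking* if its next step is to take a patient, or if it has accepted.

The *screening index* of arm $i$ is the largest $2^j$ for which $S_{ij}$ is asking, or 0 if there is none. The *screening procedure* does the following in each period.

1. It gives the patient to the arm with the largest index, breaking ties in favor of the smallest $i$. The patient goes to that arm's highest asking screen, if there is one.
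2. Every screen whose next step is to wait takes that step.
3. All other screens stand still.

A screen that stands still sets aside the data that arrive meanwhile and reads them when its own clock reaches them. Its outcome therefore does not depend on when it is served. The index of an arm depends only on $\alpha$, its prior and its own history.

**Theorem 3.2.** Under the hypotheses of Theorem 3.1, the screening procedure is worth at least $B/64\ge V/64$.

### 3.2. Trading Time for Patients

Put $\lambda=7.8$. Then $\lambda>2+4/\log2$ and $(1-e^{-\lambda})/\lambda>1/8$. By concavity,

$$1-e^{-x}\ge\tfrac18\min\{x,\lambda\}\qquad(x\ge0). \tag{3.1}$$

The next lemma turns any one-armed strategy, however long it waits, into a screen.

**Lemma 3.3.** For every one-armed strategy $\sigma$ that starts from an empty bank, there is a randomized screen with $g=R(\sigma)$ and $c\le\lambda Q(\sigma)$. In particular, $\psi_i(\kappa)\ge\varphi_i(\lambda\kappa)$.

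*Proof.* Draw $T$ independently of the arm, with $P(T=t)=(1-\alpha)\alpha^t$. The screen will simulate $\sigma$ through periods $0,\dots,T-1$, and accept exactly when $\sigma$ would treat patient $T$. This gives $g=R(\sigma)$ and $P(\text{accept})=Q(\sigma)$.

Say that period $T-\ell$ has *lag* $\ell$. Since $T$ is geometric,

$$P(T\ge\ell\text{ and }\sigma\text{ treats at lag }\ell)=\alpha^\ell Q(\sigma). \tag{3.2}$$

Let $u(\ell)=(D+1)(1-\alpha^{\ell/2})$. Divide the lags $\ell\ge1$ into at most $D+1$ blocks according to the value of $\lceil u(\ell)\rceil$. Put $r(\ell)=\lceil1/u'(\ell)\rceil$, which is nondecreasing in $\ell$.

If $\ell'\le\ell$ lie in the same block, concavity gives $(\ell-\ell')u'(\ell)<1$. So at most $r(\ell)$ lags of that block are $\le\ell$. Also $(D+1)\log(1/\alpha)>\log2$, so

$$r(\ell)\le1+\frac{2}{\log2}\,\alpha^{-\ell/2}. \tag{3.3}$$

The simulation runs through decreasing lags, and the screen performs two kinds of operation.

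(i) When the simulation passes into a new block, the screen waits one step.

(ii) When $\sigma$ treats at lag $\ell$, the screen takes $r(\ell)$ patients in consecutive steps.

There are at most $D$ waits. By (3.2) and (3.3),

$$(1-\alpha)En\le Q(\sigma)(1-\alpha)\sum_{\ell\ge1}\Big(\alpha^\ell+\frac{2\alpha^{\ell/2}}{\log2}\Big)\le\Big(1+\frac4{\log2}\Big)Q(\sigma).$$

Hence $c\le\lambda Q(\sigma)$.

It remains to show that the screen always has the data the simulation needs. List the screen's successes and failures in one sequence, step by step, and within a step in order of entry. Given $\theta$, this is an initial segment of an i.i.d. Bernoulli sequence. The simulation reads the same sequence, one term per living simulated patient per period. It therefore has the correct joint law with $\theta$.

Let $f(x)$ be the number of failures among the first $x$ terms. The function $x-f(x)$ is nondecreasing.

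No data are needed before the first operation, since the bank starts empty. Consider the last step of an operation at lag $\ell$. Suppose the simulation has read $x$ terms and, by induction, the screen has read $x'\ge x$ terms. Let $n_0$ be the number of simulated patients so far, including the current one in case (ii). Since $r$ is nondecreasing, the screen has taken $n'\ge r(\ell)n_0$ patients, of whom $n'-f(x')$ are alive. After this step the number of terms it has read is

$$x'+n'-f(x')\ \ge\ x+n'-f(x)\ \ge\ x+r(\ell)\big(n_0-f(x)\big).$$

Until the next operation or the end, the simulation runs for at most $r(\ell)$ periods. It reads at most $n_0-f(x)$ terms in each. This completes the induction. □

The next lemma describes screens run in a fixed order of priority, each patient going to the first screen that is asking. Outcomes and numbers of patients refer to what a screen would do if run to completion.

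**Lemma 3.4.** Let $S$ be a screen for arm $i$. For $h\ne i$, let $C_h$ be the total cost of the screens for arm $h$ that precede $S$. Condition on $\theta_i$ and on the outcomes of all screens for arm $i$. If $S$ accepts, the conditional expectation of $(1-\alpha)\sum_t\alpha^t1\{A_t=i\}$ is at least

$$\frac12\prod_{h\ne i}(1-C_h)^+ .$$

*Proof.* Let $G_h$ be the event that the screens for arm $h$ preceding $S$ all reject, and let $n_h$ be the number of patients they take. Suppose $S$ accepts and every $G_h$ occurs.

Whenever a patient is not given to arm $i$, either $S$ is waiting or one of those preceding screens takes the patient. So arm $i$ receives all but at most $D+\sum_hn_h$ patients. Its discounted share is then at least $\frac12\prod_h\alpha^{n_h}$.

The arms are independent, and

$$E[\alpha^{n_h}1_{G_h}]\ge1-P(G_h^c)-(1-\alpha)En_h\ge1-C_h.\qquad\square$$

*Proof of Theorem 3.1.* Take strategies $\sigma_i$ with $\sum_iQ(\sigma_i)\le1$. Lemma 3.3 turns them into screens with $g_i=R(\sigma_i)$ and $\sum_ic_i\le\lambda$. Discard those with $c_i=0$, and run the rest in decreasing order of $g_i/c_i$. Number the arms in that order. By Lemma 3.4,

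$$V\ge\frac12\sum_ig_i\prod_{h<i}(1-c_h)^+=\frac12\int_0^\infty\sum_{i:\,g_i>\kappa c_i}c_i\prod_{h<i}(1-c_h)^+\,d\kappa .$$

The inner sum is over an initial segment of the arms. With sums and products restricted to that segment, it is at least

$$1-\prod(1-c_i)^+\ \ge\ 1-e^{-\sum c_i}\ \ge\ \tfrac18\sum c_i,$$

by (3.1). Integrating gives $V\ge\frac1{16}\sum_iR(\sigma_i)$. Now apply (2.2) and Lemma 2.2. □

*Proof of Theorem 3.2.* Let $g_{ij}$ and $c_{ij}$ be the gain and cost of $S_{ij}$. Both vanish for large $j$. Put

$$\Psi_{ij}=\Big(1-\sum_{l\ge j}c_{il}\Big)^+,\qquad \Pi_j=\prod_i\Psi_{ij},\qquad P_{ij}=\prod_{h<i}\Psi_{hj}\prod_{h>i}\Psi_{h,j+1}.$$

Let $J_i$ be the largest $j$ for which $S_{ij}$ accepts, or $-\infty$ if none does. By Lemma 3.4, the worth $W$ of the procedure satisfies

$$W\ge\frac12\sum_{i,j}E[L_i1\{J_i=j\}]\,P_{ij}. \tag{3.4}$$

Using $S_{i,l+1}$ at the price $2^l$ shows that $\psi_i(2^l)\ge\psi_i(2^{l+1})+2^lc_{i,l+1}$. Therefore

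$$E[L_i1\{J_i\ge j\}]\ \ge\ g_{ij}=\psi_i(2^j)+2^jc_{ij}\ \ge\ \sum_{l\ge j}2^{l-1}c_{il}.$$

Since $P_{ij}$ is nonnegative and nondecreasing in $j$, this comparison of tails allows $E[L_i1\{J_i=j\}]$ to be replaced by $2^{j-1}c_{ij}$ in (3.4).

Next, $c_{ij}\ge\Psi_{i,j+1}-\Psi_{ij}$, and the sum $\sum_i(\Psi_{i,j+1}-\Psi_{ij})P_{ij}$ telescopes to $\Pi_{j+1}-\Pi_j$. Hence

$$W\ge\sum_j2^{j-2}(\Pi_{j+1}-\Pi_j)=\sum_j2^{j-3}(1-\Pi_j).$$

Let $c(\kappa)=-\sum_i\psi_i'(\kappa)$. For $\kappa\ge2^j$, convexity gives $c(\kappa)\le\sum_ic_{ij}$, and so $\Pi_j\le e^{-c(\kappa)}$. By (3.1) and the identity used in (2.1),

$$W\ge\frac18\int_0^\infty\big(1-e^{-c(\kappa)}\big)d\kappa\ge\frac1{64}\int_0^\infty\min\{\lambda,c(\kappa)\}\,d\kappa=\frac1{64}\min_{\kappa\ge0}\Big\{\lambda\kappa+\sum_i\psi_i(\kappa)\Big\}.$$

By Lemma 3.3 the last minimum is at least $B$. □

*Remark.* These proofs use only two features of the model. Given an arm's parameter, each patient in its bank yields one i.i.d. observation per period, certain values of which remove the patient. And the mean reward is a nonnegative integrable function of that parameter. The theorems therefore also cover, for example, binary responses reported after geometric delays with unknown rates.

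Some such assumption is needed. Suppose instead that $L_i$ is 1 with probability $\epsilon$ and 0 otherwise, and is revealed exactly $d$ periods after the arm is first used. Choose $\alpha$ so that $\alpha^d=\epsilon$. Then $V\le2\epsilon$. But $\varphi_i(1/2)\ge(\epsilon^2-(1-\alpha))/2>0$ when $d$ is large, so $B\ge1/2$ when $k$ is large.

## 4. The Failure of Gittins Procedures

**Theorem 4.1.** Let $0<\gamma<1/4$. For each large integer $N$, put $\alpha=1-1/N$ and $H=N^{20}$. There is a prior with $L\le H$ and $EL=(1+o(1))N^{-\gamma}H$ such that the following hold for any $k\ge N\log N$ independent arms with this prior and empty banks.

(a) Using the arms in turn, and leaving each at its first failure, is worth $(1-o(1))H$.

(b) Every Gittins procedure is worth at most $C_\gamma N^{-\gamma}H$, where $C_\gamma$ depends only on $\gamma$.

Consequently, for all large $k$ there is a $k$-armed bandit in which every Gittins procedure is worth at most $k^{-\gamma}V$.

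The rule in (a) is a version of the stay-on-a-winner rule of Robbins (1952).

The idea behind (b) is as follows. At a price near its index, an arm has very little surplus, so postponing that surplus costs very little. The one-armed problem therefore enlarges the bank slowly, by a bounded factor every $N$ periods. If the prior has many time scales, a good arm is recognized only after order $N\log N$ periods. By then almost all of the discount sequence has been spent.

### 4.1. The Prior and a Deterministic Problem

Fix $\beta$ and $b$ with

$$\gamma<\beta<1/4,\qquad 2/\sqrt\beta<b<1/\beta .$$

Such a $b$ exists because $\beta<1/4$. Note that $b>4$.

With probability $\pi=N^{-\gamma}$ an arm is a *cure*, meaning that $L=H$. Otherwise $\theta=\exp(-\max\{Z,N^{-10}\})$, where $Z$ is gamma with shape $\beta$ and rate $N$. In that case $L\le N^{10}$. Thus $m=EL$ lies between $\pi H$ and $\pi H+N^{10}$.

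Put $S(s)=Ee^{-sZ}=(1+s/N)^{-\beta}$. Since $L(1-\theta)\le1$,

$$|E\theta^s-\pi-(1-\pi)S(s)|\le sN^{-10},\qquad 0\le m-E[L\theta^s]\le s. \tag{4.1}$$

Also, for large $N$,

$$\sum_{t\ge0}\alpha^tS\big(t(t+1)/2\big)\le1+(2N)^\beta\int_0^\infty e^{-t/N}t^{-2\beta}dt\le3N^{1-\beta}. \tag{4.2}$$

Write $(s,p)$ for the state with $s$ successes, no failures, and bank size $p$. A *schedule* is a sequence $a=(a_0,a_1,\dots)$ of zeros and ones, where $a_t=1$ means treat. From $(s_0,p_0)=(s,p)$ it generates

$$p_{t+1}=p_t+a_t,\qquad s_{t+1}=s_t+p_{t+1}.$$

For a price $m\le\kappa\le H$, put $\rho=(m/\kappa-\pi)/(1-\pi)\ge0$ and

$$F(s,p;a)=\sum_t\alpha^ta_t\big(\rho-S(s_t)\big),\qquad F(s,p)=\max_aF(s,p;a).$$

The function $F(s,p)$ is nonnegative and nondecreasing in both arguments.

**Lemma 4.2.** Let $m\le\kappa\le H$, $s\le N^2$ and $p\le N$, with $N$ large. Fix the first action in state $(s,p)$. The best surplus, multiplied by $NE\theta^s/((1-\pi)\kappa)$, is within $N^{-6}$ of the best $F(s,p;a)$ with that first action.

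*Proof.* A pure strategy follows some schedule $a$ until its first failure. After the stated scaling, treating at time $t$ before any failure contributes

$$\alpha^t\frac{E[(L-\kappa)\theta^{s_t}]}{(1-\pi)\kappa}.$$

By (4.1) and $\kappa\ge N^{19}$, this is within $2\alpha^ts_tN^{-10}$ of $\alpha^t(\rho-S(s_t))$.

Treating at time $t$ after a failure contributes at most

$$\alpha^t\frac{E[L(1-\theta^{s_t})]}{(1-\pi)\kappa}\le\alpha^ts_tN^{-10}.$$

This contribution is zero if the strategy quits at its first failure.

Finally, $s_t\le N^2+Nt+t^2$, so $\sum_t\alpha^ts_t\le4N^3$. The total error is at most $12N^{-7}$. □

Call a price $\kappa$ *high* if $\kappa\le H$ and an untried arm has best surplus zero at $\kappa$. A high price is at least $m$, since otherwise treating forever has positive surplus. Lemma 4.2, and then (4.2) applied to the schedule of all ones, show that at a high price

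$$F(0,0)\le N^{-6},\qquad \rho\le4N^{-\beta}. \tag{4.3}$$

### 4.2. The Growth of the Information Bank

An untried arm can be brought to any state without failures. Since its own surplus is zero, the surplus of that state cannot exceed the cost of getting there.

**Lemma 4.3.** For every $\epsilon>0$ there is $\delta>0$ such that the following holds for large $N$ and every high price. If $y\ge1+s/N$ and $4y\le p\le\delta N$, then

$$F(s,p)\le(1+\epsilon)\,y^{-\beta}\big(p+4y+6\sqrt y\big).$$

*Proof.* Here $o(1)$ denotes a quantity made uniformly small by taking $\delta$ small and then $N$ large.

Start from $(0,0)$, write $y_t=1+s_t/N$, and treat exactly when $p_t<4y_t$. Let $T$ be the first time that $y_t\ge y$.

For $t<T$, induction gives $p_{t+1}<4y_t+1\le\delta N+1$. So $4y_t$ grows by less than $1/5$ per period. It follows that $p_{t+1}\ge4y_t$ for $4\le t<T$, and that $p_T\ge4y-5$.

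In particular, $y_{t+1}\ge(1+4/N)y_t$ for $4\le t<T$. Since $y\le N$, this gives

$$\alpha^{t-T}\le(1+o(1))(y/y_t)^{1/4}\qquad(t<T).$$

A patient preceded by $n$ others is treated only when $y_t>n/4$, and always $y_t\ge1$. Hence

$$\begin{aligned}
\sum_{t<T}a_t\alpha^{t-T}S(s_t)&\le(1+o(1))\,y^{1/4}\Big(1+\sum_{1\le n<4y}(n/4)^{-\beta-1/4}\Big)\\
&\le(1+o(1))\,y^{-\beta}\big(8y+\sqrt y\big).
\end{aligned}$$

The last step compares the sum with an integral and uses $4/(3/4-\beta)\le8$.

From time $T$, treat consecutive patients until the bank has size at least $p$. This takes at most $p-4y+5$ periods, each with $S(s_t)\le y^{-\beta}$. It ends at a time $T'$ with $\alpha^{T-T'}=1+o(1)$. From then on follow a best schedule for $(s,p)$. By monotonicity, $\rho\ge0$ and (4.3),

$$N^{-6}\ge\alpha^{T'}\Big[F(s,p)-(1+o(1))\,y^{-\beta}\big(p+4y+\sqrt y+5\big)\Big].$$

Since $\alpha^{-T'}\le2N^{1/4}$, the lemma follows. □

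Taking $\epsilon=1/5$ and $y=p/4$ gives the cruder bound

$$F(s,p)\le6p^{1-\beta}\qquad\text{when }4(1+s/N)\le p\le\delta N. \tag{4.4}$$

The next lemma provides a barrier that the bank cannot cross.

**Lemma 4.4.** There are $K\ge1$ and $\delta>0$ such that the following holds for large $N$ and every high price $\kappa$. If $y=1+s/N\le\delta N$ and

$$by+K\le p<by+K+1,$$

then $\Delta(\kappa)<0$ in state $(s,p)$.

*Proof.* Since $\beta b^2>4$, we can choose $K$ so that

$$\tfrac12(\beta b^2-4)y+2\beta b(K-1)\ge6\sqrt y\qquad\text{for all }y\ge1. \tag{4.5}$$

Choose an integer $C$ with $C-1>7(C+1)^{1-\beta}$. With $K$ and $C$ fixed, $o(\cdot)$ refers to small $\delta$ and large $N$, as before.

We have $p=O(y)=o(N)$. By (4.3), $\rho=o(y^{-\beta})$. Along any schedule from $(s,p)$, for $t\le Cp$,

$$\alpha^t=1-o(1),\qquad s_t-s=O(y^2)=o(Ny).$$

So, throughout the interval $[s,s_{Cp}]$,

$$S=(1+o(1))y^{-\beta},\qquad -S'=(1+o(1))\frac{\beta y^{-\beta}}{Ny}. \tag{4.6}$$

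Suppose that $\Delta(\kappa)\ge0$. By Lemma 4.2 there is a schedule $a$ with $a_0=1$ and

$$F(s,p;a)\ge F(s,p)-2N^{-6}. \tag{4.7}$$

Let $T$ be the first time at which exactly $p$ of $a_0,\dots,a_{T-1}$ are zero, with $T=\infty$ if there is none.

I first show that $T\le Cp$. Otherwise at least $(C-1)p$ patients are treated before time $Cp$. Apply (4.4) to the state $(s_{Cp},(C+1)p)$. By monotonicity,

$$F(s,p;a)\le-(1-o(1))(C-1)p\,y^{-\beta}+6\big((C+1)p\big)^{1-\beta}.$$

Since $y\le p$, the right side is below $-1/2$. This contradicts (4.7), because $F(s,p)\ge0$.

Thus $T\le Cp$. The schedule treats $j=T-p$ patients before time $T$, so $p_T=T$. Define a new schedule by omitting the first patient and inserting an extra period, with a patient, at time $T$:

$$a'_0=0,\qquad a'_t=a_t\ \ (0<t<T),\qquad a'_T=1,\qquad a'_{t+1}=a_t\ \ (t\ge T).$$

Then $s'_t=s_t-t$ for $t\le T$. Because $p_T=T$, we get $(s'_{T+1},p'_{T+1})=(s_T,p_T)$. The new schedule has rejoined the old one, one period late. Therefore

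$$\begin{aligned}
F(s,p;a')-F(s,p;a)\ \ge{}&(1-\alpha^T)\big(S(s)-\rho\big)+\alpha^T\big(S(s)-S(s_T-T)\big)\\
&-\sum_{t<T}\alpha^ta_t\big(S(s_t-t)-S(s_t)\big)-\frac{F(s_T,T)}{N}.
\end{aligned}$$

Multiply by $Ny^\beta$ and use (4.6). Bound the last term by Lemma 4.3, which applies because $1+s_T/N=(1+o(1))y$ and $T\ge by$ with $b>4$. Each resulting term is $O(y)$, so (4.7) gives

$$o(1)\ \ge\ T+\frac\beta y\Big(s_T-s-T-\sum_{t<T}ta_t\Big)-\big(T+4y+6\sqrt y\big)-o(y). \tag{4.8}$$

Now

$$s_T-s=pT+\sum_{t<T}(T-t)a_t,\qquad \sum_{t<T}ta_t\le\frac{j(2T-j-1)}2 .$$

The expression multiplying $\beta/y$ in (4.8) is therefore at least

$$pT-T+jT-j(2T-j-1)=p(p-1).$$

Also $\beta p(p-1)/y\ge\beta b^2y+2\beta b(K-1)$. By (4.5), the right side of (4.8) is at least $\frac12(\beta b^2-4)y-o(y)$. Since $y\ge1$, this is a contradiction. □

*Proof of Theorem 4.1.* (a) Let $X$ be the number of patients the rule gives to an arm that is not a cure. Then $P(X>n)\le S(n(n+1)/2)$. By (4.2) and $\alpha^N\ge1/4$,

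$$E\min\{X,N\}\le12N^{1-\beta}.$$

The expected number of such arms before the first cure is at most $N^\gamma$, and the arms cannot run out before time $N$. So the time $T$ at which the first cure is started satisfies

$$E\min\{T,N\}\le12N^{1+\gamma-\beta}=o(N).$$

With probability $1-o(1)$ that arm has no failure before time $N^2$. This proves (a).

(b) Passing leaves an untried arm unchanged. So at a zero of its $\Delta$, its best surplus satisfies $\varphi=\alpha\varphi$ and hence vanishes. Moreover, no state has a zero of $\Delta$ above $H$.

Before time $k$ some arm is still untried. The arm chosen by a Gittins procedure has an index at least as large as that arm's. It therefore has $\Delta(\kappa)=0$ at some high price $\kappa$.

Consider an arm that has had no failure, and write $y_t=1+s_t/N$ for it. Its bank grows by at most one patient per period, and $y_t$ never decreases. By Lemma 4.4 and induction,

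$$p_{t+1}<by_t+K+1$$

as long as $t<k$ and $y_t\le\delta N$. Since $y_{t+1}=y_t+p_{t+1}/N$, it follows that

$$y_t\le(K+2)e^{bt/N}\qquad\text{for }t\le t_1:=\frac Nb\log\frac{\delta N}{K+2}.$$

Note that $t_1<k$.

For $t\le t_1$, (4.1) shows that the posterior probability that such an arm is a cure is at most $\pi/E\theta^{s_t}\le3\pi y_t^\beta$. The probability that any cure has a failure by time $t_1$ is at most $t_1^2/H$. Therefore

$$(1-\alpha)\sum_t\alpha^tP(A_t\text{ is a cure})\le\frac{3\pi(K+2)^\beta}{N}\sum_{t\ge0}e^{-(1-\beta b)t/N}+\frac{t_1^2}{H}+\alpha^{t_1}.$$

Because $\beta b<1$, the first term is $O(\pi)$. The second is negligible. The third is $O(N^{-1/b})$, which is $o(\pi)$ because $1/b>\beta>\gamma$. Arms that are not cures contribute at most $N^{10}$ to the worth. This proves (b).

For the last assertion, apply (a) and (b) with a slightly larger $\gamma$ and with $N=\lfloor k/\log k\rfloor$. □

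## 5. Discussion

Eick's programme has two parts: to evaluate a $k$-armed trial from one-armed problems, and to run it by comparing their break-even prices. For geometric lifetimes and empty initial banks, the first part is correct up to absolute constants. The second can fail by a power of $k$.

Calibration against a known arm assumes that patients passed over while an arm waits will earn the break-even price. In the $k$-armed trial they may earn almost nothing. The screening index avoids this by limiting the total waiting time to the half-life of the discount sequence. Lemma 3.3 shows that this restriction costs only a constant factor.

I do not claim that the constants 16 and 64, or the exponent $1/4$, are best possible. The screening index uses an arm's history and not only its current state. The example of Section 4 requires many arms and a prior spread over many time scales. It leaves open whether Gittins procedures earn a constant fraction of the value for beta priors.

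## References

Caro, F. and Yoo, O.S. (2010). Indexability of bandit problems with response delays. *Probab. Engrg. Inform. Sci.* 24:349–374.

Eick, S.G. (1985). Gittins procedures for bandits with delayed responses. Univ. of Minnesota Statistics Tech. Rep. No. 458.

Eick, S.G. (1988). The two-armed bandit with delayed responses. *Ann. Statist.* 16:254–264.

Gittins, J.C. and Jones, D.M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani et al., eds.), 241–266. North-Holland, Amsterdam.

Guha, S. (2026). Planned restlessness: delayed meta bandits with budgets. arXiv:2610.38955.

Guha, S. and Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Guha, S., Munagala, K., and Pál, M. (2010). Multiarmed bandit problems with delayed feedback. arXiv:1011.1161.

Guha, S., Munagala, K., and Shi, P. (2010). Approximation algorithms for restless bandit problems. *J. ACM* 58, Article 3.

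Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58:527–535.

Weber, R.R. and Weiss, G. (1990). On an index policy for restless bandits. *J. Appl. Probab.* 27:637–648.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *J. R. Statist. Soc. B* 42:143–149.

Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A:287–298.
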